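# A DETERMINISTIC STABILITY CRITERION FOR SEMI-REGENERATIVE IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The semi-regenerative method estimates the expected reward that a Markov chain accumulates before hitting a rare set. It solves a linear system whose entries are averages over short trajectories. We ask how many trajectories it needs. Suppose that each of the $D$ nonzero entries has a truncated relative second moment, divided by its sample size, of at most $\delta$, and that $\delta\log D\to0$. The entries can then have random errors of order $\sqrt\delta$. We prove that the stratified estimator is nevertheless consistent whenever the exact solution is insensitive to *deterministic* relative errors of size $c\delta$, for some $c>1$. No assumption on rarity, mixing, or reversibility is needed. In the worst case over chains and changes of measure with the same linear system and the same $\delta$, the statement is false for $c<1$. The resulting sample size per state is linear, rather than quadratic, in a condition number. When the normalized weights have a known bound, we also obtain finite-sample confidence intervals.

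## 1 INTRODUCTION

Importance sampling degrades on long paths, because the variance of the likelihood ratio under a static change of measure grows exponentially with their length (Glynn 1994). Calvin, Glynn, and Nakayama (2001) proposed a remedy for the problem of estimating the expected reward until a rare set is hit. They cut the paths at visits to a finite set $A$ of states, apply importance sampling to the pieces, and reassemble the answer by solving a linear system. See Calvin, Glynn, and Nakayama (2006) for the underlying semi-regenerative method.

Enlarging $A$ shortens the pieces, but it also introduces more noisy entries into a system that is nearly singular. The value of the method depends on whether these errors accumulate. The available central limit theorems fix the chain and let the sample size grow, so they do not settle this. Neither do the asymptotic variance bounds of Cheng and Weare (2024) or the second-order approximations of Mannor et al. (2007) for related plug-in estimators. Indeed, Section 5 gives an example in which the asymptotic variance formula predicts a vanishing error and the estimator is inconsistent.

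For a single importance-sampling average, the required sample size is understood (Chatterjee and Diaconis 2018; Beh et al. 2026). For a Markov chain, the usual finite-sample argument bounds the error of every entry and then applies a perturbation theorem, such as those of O'Cinneide (1993) or Thiede, Van Koten, and Weare (2015). Bazille et al. (2020) and Lee, Santana-Gijzen, and Weare (2026) give arguments of this kind. With $N$ trajectories per state, this requires the solution to be stable under perturbations of order $N^{-1/2}$. Li et al. (2024) obtained a sample size nearly linear in the horizon for discounted problems with absolute error. In our setting the horizon is itself enormous, and we need relative error.

We show that stability at scale $1/N$ is enough. More precisely, let $\delta$ bound the *local errors* of the entries, defined in (3). This $\delta$ is of order $1/N$ when the entries have bounded relative variance, but it makes sense without any variance assumption. Provided $\delta$ is small compared with the reciprocal of the logarithm of the number of entries, the estimator is accurate whenever the exact solution is stable under deterministic relative perturbations slightly larger than $\delta$ (Theorem 4). This covers chains with arbitrary loops and traps.

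Conversely, if the solution is unstable under perturbations slightly smaller than $\delta$, then the estimator fails for some chain and change of measure with the same system and local errors at most $\delta$ (Theorem 6 and Corollary 7). This converse is a worst-case statement, and a particular change of measure may do better than the criterion predicts.

The proof regards the estimated system as a random walk in a random environment, and uses the auxiliary chain of Kalikow (1981). Sabot (2004) expanded that chain at low disorder. Enriquez and Sabot (2006) showed by integration by parts that, for Dirichlet environments, it is displaced from the mean environment on the scale of the variance. We prove a counterpart for sample means with arbitrary tails. We also weight the auxiliary chain by a function of the estimator itself, which turns an identity for the mean into a concentration inequality.

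Section 2 sets up the estimator, and Section 3 treats a single regeneration state. Section 4 contains the criterion, its converse, confidence intervals, and a bound on the condition number. Section 5 gives two examples.

## 2 MATHEMATICAL FRAMEWORK

Let $X$ be a discrete-time Markov chain on a countable space $S$, and let $\Gamma$ be the hitting time of a set $S_0\subset S$. For a reward function $f\ge0$, put
$$\eta(x)=E_x\Big[\sum_{n<\Gamma}f(X_n)\Big].$$
The goal is to estimate $\eta(w)$. Fix a set $A$ of $d<\infty$ states that contains $w$ and is disjoint from $S_0$, and let $T=\inf\{n\ge1:X_n\in A\}$. A *trajectory* is a path from a state of $A$ up to time $T\wedge\Gamma$. Its reward is $B=\sum_{n<T\wedge\Gamma}f(X_n)$.

**Assumption 1.** *For every $x\in A$, we have $P_x(\Gamma<\infty)=1$ and $E_x[B]<\infty$. Every state of $A$ can be reached from $w$ before time $\Gamma$, and $\eta(w)>0$.*

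For distinct $x,y\in A$, define
$$\theta_{xy}=P_x(X_T=y,\ T<\Gamma),\qquad \theta_{x\partial}=P_x(\Gamma<T),\qquad \theta_{xf}=E_x[B].$$
We call the array $\theta$ the *parameter*, and the pairs $(x,j)$ with $\theta_{xj}>0$ its *entries*. Row $x$ has $D_x$ entries, and $D=\sum_xD_x$. Entries with $j\ne f$ are *transition entries*.

Let $M(\theta)$ be the matrix with off-diagonal elements $-\theta_{xy}$ and diagonal elements $\theta_{x\partial}+\sum_{y\neq x}\theta_{xy}$, and let $b(\theta)=(\theta_{xf}:x\in A)$. The strong Markov property gives $M(\theta)\eta=b(\theta)$ on $A$, so
$$\eta(w)=H(\theta):=\big(M(\theta)^{-1}b(\theta)\big)(w).\tag{1}$$
We define $H$ in this way for any nonnegative array whose transition entries connect each state to $\partial$. Multiplying a row of $\theta$ by a positive constant leaves $H$ unchanged.

The next fact is part of the matrix-tree theorem.

**Proposition 1.** *We have $M(\theta)^{-1}(w,x)=F_x/V$ and $H=U/V$, where $F_x$, $U$, and $V=\det M$ are polynomials in $\theta$ with nonnegative coefficients. Both $U$ and $V$ are linear forms in each row, and $V$ does not involve the rewards. The polynomial $F_x$ is a linear form in each row other than $x$, and does not involve row $x$.*

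*Proof.* Take $F_x=\operatorname{adj}M(w,x)$ and $U=\sum_xF_x\theta_{xf}$. Row $x$ of $M$ equals $\sum_{j\ne f}\theta_{xj}(e_x-e_j)$, where the $e_y$ are unit vectors and $e_\partial=0$. By multilinearity, each coefficient of $V$ or $F_x$ is the determinant, or an element of the adjugate, of $I-P$ for a substochastic matrix $P$. These are nonnegative, being limits as $z\uparrow1$ of $\det(I-zP)$ and $\det(I-zP)(I-zP)^{-1}$. ∎

For each $x\in A$, let $P_x^*$ be a law on trajectories from $x$. It need not be Markovian.

**Assumption 2.** *The law of a trajectory under $P_x$ has a density $L$ with respect to $P_x^*$.*

From each $x$ we simulate $N_x$ trajectories under $P_x^*$ and $N_x'$ under $P_x$, all independently. The first sample estimates the transition entries, and the second estimates the reward entry. The normalized contributions of one trajectory are
$$\xi_{xy}=\frac{L\,I(X_T=y,\ T<\Gamma)}{\theta_{xy}},\qquad \xi_{x\partial}=\frac{L\,I(\Gamma<T)}{\theta_{x\partial}},\qquad \xi_{xf}=\frac{B}{\theta_{xf}}.$$
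Each has mean one, and a trajectory contributes to at most one entry. Write $N_{xj}$ for the size of the sample used for $(x,j)$, and $m_{xj}$ for the sample mean of $\xi_{xj}$. The estimator is
$$\hat\eta=H(\hat\theta),\qquad \hat\theta_{xj}=m_{xj}\theta_{xj}.\tag{2}$$
The normalization cancels, so $\hat\theta$ is observable. This is the stratified estimator in Section 4.3 of Calvin, Glynn, and Nakayama (2001). A singular $M(\hat\theta)$ will always count as an error.

The *local error* of an entry is
$$\delta_{xj}=E\bigg[\frac{\xi_{xj}^2}{N_{xj}+\xi_{xj}}\bigg]\le\frac{E[\xi_{xj}^2]}{N_{xj}}.\tag{3}$$
It tends to zero as $N_{xj}$ grows, even if the variance is infinite.

Finally, we define deterministic stability. For $r=(r_x)\in[0,1)^A$, let
$$\mathcal B(\theta,r)=\{\theta':(1-r_x)\theta_{xj}\le\theta'_{xj}\le\theta_{xj}\text{ for all }x,j\}.$$
A scalar $r$ stands for a constant vector. Let $H^+(\theta,r)$ and $H^-(\theta,r)$ be the maximum and minimum of $H$ on this box. The *spread* is
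$$\Delta(r)=\frac{H^+(\theta,r)-H^-(\theta,r)}{H(\theta)}.\tag{4}$$
The numbers $H^\pm$ are values of stochastic shortest path problems in which a controller selects each row from its box. They can therefore be computed by dynamic programming (Bertsekas and Tsitsiklis 1991).

## 3 THE REGENERATIVE METHOD

When $A=\{w\}$, formula (1) is the regenerative ratio $\theta_{wf}/\theta_{w\partial}$, and $\Delta(r)\sim2r$ as $r\to0$. Stability is then automatic. The whole difficulty lies in $\delta_{w\partial}$, which involves the likelihood ratio of an entire cycle. We record three elementary facts about one average.

**Proposition 2.** *Let $\xi(\omega)\ge0$ have mean one, and let $m$ be its average over an i.i.d. sample $\omega_1,\dots,\omega_N$. Suppose that $E[\xi^2/(N+\xi)]\le\delta$.*

*(a) We have $\delta\ge1/(N+1)$.*

*(b) If $2\delta\le s<1$, then $P(m<1-s)\le\exp(-s^2/(4\delta))$.*

*(c) Let $\omega^\circ$ be independent of the sample and have the size-biased law $\xi(\omega)P(d\omega)$. Then $E[\xi(\omega^\circ)/(N+\xi(\omega^\circ))]\le\delta$. For every symmetric $\Phi\ge0$,*
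$$E[m\,\Phi(\omega_1,\dots,\omega_N)]=E[\Phi(\omega^\circ,\omega_2,\dots,\omega_N)].$$

*Proof.* Part (a) is Jensen's inequality, and (c) follows from exchangeability. For $\lambda\ge1$ and $y\ge0$,
$$e^{-\lambda y}\le\frac1{1+\lambda y}\le1-\lambda y+\frac{\lambda^2y^2}{1+y}.$$
Taking $y=\xi/N$ gives $E[e^{-\lambda m}]\le e^{-\lambda+\lambda^2\delta}$. Markov's inequality with $\lambda=s/(2\delta)$ proves (b). ∎

## 4 THE SEMI-REGENERATIVE METHOD

### 4.1 An Auxiliary Chain

The following is Kalikow's (1981) construction, applied under a weighted law.

**Proposition 3.** *Let $\tilde\theta$ be a random array with $M(\tilde\theta)$ almost surely invertible, and put $G(x)=M(\tilde\theta)^{-1}(w,x)$. For a random variable $W>0$, define*
$$\bar\theta_{xj}=\frac{E[W\,G(x)\,\tilde\theta_{xj}]}{E[W\,G(x)]}.\tag{5}$$
*Suppose that these expectations and $E[W]$ are finite, that the denominators are positive, and that $M(\bar\theta)$ is invertible. Then*
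$$\frac{E[W\,H(\tilde\theta)]}{E[W]}=H(\bar\theta).$$

*Proof.* Let $\bar G(x)=E[WG(x)]/E[W]$. Row $x$ of $M(\theta)$ is linear in row $x$ of $\theta$. Hence the $W$-weighted expectation of the identity $G\,M(\tilde\theta)=e_w$ is $\bar G\,M(\bar\theta)=e_w$. It follows that
$$H(\bar\theta)=\sum_x\bar G(x)\bar\theta_{xf}=\frac{E\big[W\sum_xG(x)\tilde\theta_{xf}\big]}{E[W]},$$
which is the assertion. ∎

### 4.2 Importance Sampling and Stratification

**Theorem 4.** *Let Assumptions 1 and 2 hold, and fix $0<s\le1/5$. For each $x\in A$, choose $\delta_x\ge\max_j\delta_{xj}$ and put*
$$q_x=\exp\Big(-\frac{s^2}{4\delta_x}\Big),\qquad r_x=(1+5s)\delta_x+3q_x.$$
*If every $r_x<1$, then for $0<t\le1$,*
$$P\bigg(\Big|\frac{\hat\eta}{\eta(w)}-1\Big|>t\bigg)\le\frac{8\,\Delta(r)}{s\,t^2}+\sum_{x\in A}D_xq_x.\tag{6}$$

*Proof.* **Step 1: a floor.** Put
$$\tilde m_{xj}=\max(m_{xj},1-s),\qquad \tilde\theta_{xj}=\tilde m_{xj}\theta_{xj},\qquad Z=H(\tilde\theta)/H(\theta).$$
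The condition $r_x<1$ forces $\delta_x\le s/2$. By Proposition 2(b),
$$P(\tilde\theta\ne\hat\theta)\le\sum_xD_xq_x.\tag{7}$$
Let $W$ be either $1$ or $1+sZ/(1+Z)$. By Proposition 1, $V(\tilde\theta)\ge(1-s)^dV(\theta)>0$. The rows of $\tilde\theta$ are independent and integrable, so the expectations in (5) are finite. They are positive for every entry by Assumption 1, so Proposition 3 applies. We will show that, for both choices of $W$, the array $\bar\theta$ lies in $\mathcal B(\theta,r)$ after its rows are rescaled.

Fix $x$ and condition on all other rows. Write $\Phi=WG(x)=WF_x/V$ and $\delta'=\delta_x/(1-s)$. Now $F_x$ is a constant, while $U$ and $V$ are linear forms in $(\tilde m_{xj})_j$ with nonnegative coefficients.

**Step 2: adding one trajectory.** Add a trajectory to one of the two samples from $x$, keeping the divisors in the sample means fixed. This multiplies $U$ by some $1+u$ and $V$ by some $1+v$, where $u,v\ge0$. Put $\bar u=u/(1+u)$ and $\bar v=v/(1+v)$. For $z'\ge z>0$,
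$$\frac{z'}{1+z'}-\frac z{1+z}\le1-\frac z{z'}.$$
Thus $Z/(1+Z)$ rises by at most $\bar u$ and falls by at most $\bar v$. Since $W\ge1$, the quantity $\Phi$ is multiplied by a factor in
$$[\,1-(1+s)\bar v,\ \ 1+s\bar u\,].\tag{8}$$

We claim that, conditionally on the existing samples,
$$E[\bar u]\le\delta',\qquad E[\bar v]\le\delta',\tag{9}$$
whether the new trajectory has its ordinary law or is size-biased by some $\xi_{xj}$. Let $N$ be the divisor of the sample concerned.

A size-biased trajectory changes only $\tilde m_{xj}$, by a relative amount of at most $\xi_{xj}/((1-s)N)$. Hence
$$\bar u,\bar v\le\frac1{1-s}\cdot\frac{\xi_{xj}}{N+\xi_{xj}},$$
and (9) follows from Proposition 2(c).

For an ordinary trajectory, each of $u$ and $v$ is bounded by a convex combination of the variables $\xi_{xj}/((1-s)N)$, with weights determined by the existing samples. Thus $E[u],E[v]\le1/((1-s)N)$. Jensen's inequality and Proposition 2(a) give (9).

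**Step 3: locating the auxiliary chain.** Let $\Phi^-$ be the value of $\Phi$ after the first trajectory is removed from each of the two samples. By Proposition 2(c), $E[m_{xj}\Phi]$ is the expected value of $\Phi$ after both samples are replenished. The sample used for entry $j$ receives a size-biased trajectory, and the other receives an ordinary one. A reward trajectory has $v=0$. Applying (8) and (9) twice therefore gives
$$1-(1+s)\delta'\le\frac{E[m_{xj}\Phi]}{E[\Phi^-]}\le(1+s\delta')^2.$$

To replace $m_{xj}$ by $\tilde m_{xj}$, let $c$ be the sum of the coefficients of the linear form $V$. Then
$$\Phi\le\frac{(1+s)F_x}{(1-s)c}.$$
Each floored average has mean at most $2$, so Jensen's inequality gives $E[\Phi^-]\ge F_x/(2c)$. Also $0\le\tilde m_{xj}-m_{xj}\le(1-s)I(m_{xj}<1-s)$. Consequently
$$0\le E[(\tilde m_{xj}-m_{xj})\Phi]\le3q_x\,E[\Phi^-].\tag{10}$$

Now integrate over the other rows. For every entry $j$ of row $x$, we obtain
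$$1-(1+s)\delta'\ \le\ \frac{\bar\theta_{xj}}{\theta_{xj}}\cdot\frac{E[\Phi]}{E[\Phi^-]}\ \le\ (1+s\delta')^2+3q_x.$$
The factor $E[\Phi]/E[\Phi^-]$ does not depend on $j$. The ratio of the lower bound to the upper bound is at least
$$1-(1+3s)\delta'-3q_x\ge1-r_x,$$
because $s\le1/5$. So $\bar\theta$ can be rescaled into $\mathcal B(\theta,r)$, and Proposition 3 yields
$$\frac{H^-}{H}\le\frac{E[WZ]}{E[W]}\le\frac{H^+}{H}\tag{11}$$
for both choices of $W$.

**Step 4: concentration.** Take $W=1+sZ/(1+Z)$, which can be written as
$$W=1+\frac s2+\frac s2\cdot\frac{Z-1}{Z+1}.$$
Using the upper bound in (11) for this $W$, and the lower bound for the constant weight,
$$\frac s2\,E\bigg[\frac{(Z-1)^2}{Z+1}\bigg]=E[W(Z-1)]-\Big(1+\frac s2\Big)E[Z-1]\le(1+s)\Delta(r).$$
On the event $|Z-1|>t$, we have $(Z-1)^2/(Z+1)\ge t^2/3$. Markov's inequality and (7) now give (6). ∎

The argument uses the nonnegativity of the estimated entries and the homogeneity of each row. These properties come from estimating $M$ directly. They are lost if one instead estimates the kernel $K=I-M$ by importance sampling, an alternative that Calvin, Glynn, and Nakayama (2001) found to perform much worse.

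Theorem 4 needs every entry to have a small local error. If the sample sizes are Poisson, poorly estimated entries can be allowed as well.

**Proposition 5.** *Suppose that the sample sizes are independent Poisson variables with means $N_x$ and $N_x'$, and that these means are used as the divisors. Declare any set of entries exempt, provided the remaining entries connect each state to $\partial$. Then Theorem 4 holds with $\delta_x$ required to bound only the nonexempt local errors, if each exempt entry is allowed to range over $[0,2\theta_{xj}]$ in the definition of the box.*

*Proof.* Floor only the nonexempt entries. The bound in Proposition 2(b) is unchanged. The averages $m_{xj}$ are now independent, and Mecke's formula identifies $E[m_{xj}\Phi]$ with the expectation of $\Phi$ after one size-biased trajectory is added. We may therefore take $\Phi^-=\Phi$ in Step 3.

For a nonexempt entry, (8) and (9) apply as before, with $u=0$ if $U=0$. We obtain (10) by conditioning also on the other entries of the row, and taking $c$ to be the value of $V$ at $\tilde m_{xj}=1$. For an exempt entry, the added trajectory cannot decrease $V$, and it multiplies $W$ by at most $1+s$. Hence $0\le\bar\theta_{xj}\le(1+s)\theta_{xj}$. The row is then rescaled by a factor of at most one, and Step 4 is unchanged. ∎

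### 4.3 A Converse

We return to fixed sample sizes. A *scheme* consists of a chain, a reward function, a change of measure, and sample sizes. Its *output* consists of the simulated trajectories, with their rewards and likelihood ratios.

**Theorem 6.** *Let $\theta$ be a parameter satisfying Assumption 1, let $\theta'\in\mathcal B(\theta,r)$, and fix $N\ge1$ and $\zeta>0$. There are two schemes, with all sample sizes equal to $N$, that have the following properties.*

*(a) Their parameters are positive multiples of $\theta$ and $\theta'$, respectively.*

*(b) The local errors in row $x$ are at most $r_x+2D_x/N+\zeta$ in the first scheme, and at most $2D_x/N$ in the second.*

*(c) The laws of their outputs are within $\zeta$ in total variation.*

*Proof.* Let $S_0=\{\partial\}$, add an auxiliary state $h_{xj}$ for each entry, and take $\varepsilon>0$ small. From $x\in A$, the first chain moves as follows.

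- For each transition entry $j$, it moves directly to $j$ with probability $\varepsilon\theta'_{xj}$.
- For each such $j$, it moves to $j$ by way of $h_{xj}$ with probability $\varepsilon(\theta_{xj}-\theta'_{xj})$.
- If $(x,f)$ is an entry, it moves to $h_{xf}$ and back to $x$ with probability $\varepsilon$.
- Otherwise it stays at $x$.

Set $f(x)=\varepsilon\theta'_{xf}$ and $f(h_{xf})=\theta_{xf}-\theta'_{xf}$, with zero reward elsewhere. The second chain is the same, except that it stays at $x$ instead of entering an auxiliary state. The two parameters are $\varepsilon\theta$ and $\varepsilon\theta'$.

In both schemes, let $P_x^*$ divide probability $1-\varepsilon$ equally among the direct moves, and spread the remainder over the other moves. On a direct move, $\xi_{xj}\le2D_x$. On a reward trajectory that avoids $h_{xf}$, we have $\xi_{xf}\le1$. Such trajectories contribute at most $2D_x/N$ to (3). The remaining trajectories contribute at most their share of the mean of $\xi_{xj}$. That share is at most $r_x+\varepsilon$ in the first scheme, and is zero in the second.

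The two outputs can be coupled to agree unless an importance-sampling trajectory makes a move that is not direct, or a reward trajectory leaves its starting state. The probability of this tends to zero with $\varepsilon$. ∎

By (c), no function of the output can reliably estimate both $H(\theta)$ and $H(\theta')$ when they are separated. For the estimator (2), the two theorems locate the same threshold.

**Corollary 7.** *Let $\theta_n$ be parameters satisfying Assumption 1, with $D_n$ entries and spreads $\Delta_n$, and suppose that $\delta_n\log D_n\to0$. Call a scheme admissible at stage $n$ if its parameter is a positive multiple of $\theta_n$ and its local errors are at most $\delta_n$.*

*(a) If $\Delta_n(c\delta_n)\to0$ for some $c>1$, then $\hat\eta/\eta(w)\to1$ in probability along every sequence of admissible schemes.*

*(b) If $\Delta_n(c\delta_n)\not\to0$ for some $c<1$, then this convergence fails along some sequence of admissible schemes.*

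*Proof.* Since $D_n\ge2$, we have $\delta_n\to0$. For (a), apply Theorem 4 with a fixed $s\le 1/5$ such that $1+5s<c$.

For (b), pass to a subsequence and choose $\theta_n'\in\mathcal B(\theta_n,c\delta_n)$ with $H(\theta'_n)/H(\theta_n)$ bounded away from one. Apply Theorem 6, with $\zeta_n\to0$ fast enough and $N_n$ large enough that the first scheme is admissible. By Theorem 4 and the continuity of $H$, we can also take $N_n$ so large that $\hat\eta/H(\theta_n')\to1$ in probability in the second scheme. By Theorem 6(c), the same is true in the first scheme, whose exact answer is $H(\theta_n)$. ∎

### 4.4 Confidence Intervals

For bounded weights, we can take $W$ to be a power of the estimator. This gives exponential tails, as well as an interval that requires no knowledge of $\Delta$.

**Theorem 8.** *Let Assumptions 1 and 2 hold, and suppose that $\xi_{xj}\le\delta N_{xj}$ almost surely for every entry. Let $p$ be an integer with $1\le p\le1/(25\delta)$, and put $r=1-e^{-8p\delta}$. For $0<\alpha<1$, each of the events*
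$$\alpha^{1/p}H^-(\hat\theta,r)\le\eta(w)\le\alpha^{-1/p}H^+(\hat\theta,r),\tag{12}$$
$$\alpha^{1/p}H^-(\theta,r)\le\hat\eta\le\alpha^{-1/p}H^+(\theta,r)\tag{13}$$
*has probability at least $1-2\alpha-2De^{-1/(10\delta)}$.*

*Proof.* Let $\tilde m_{xj}$ now be $m_{xj}$ clipped to $[1/2,3/2]$. Convexity gives $E[e^{\lambda m_{xj}}]\le\exp((e^{\lambda\delta}-1)/\delta)$. Take $\lambda=\pm1/(3\delta)$, and use $y^+\le e^{|\lambda|y}/(e|\lambda|)$. This gives
$$P(\tilde m_{xj}\ne m_{xj})\le2e^{-1/(10\delta)},\qquad E|\tilde m_{xj}-m_{xj}|\le\frac{6\delta}e\,e^{-1/(10\delta)}.\tag{14}$$

Fix deterministic factors $g_{xj}\in\{1-r,1\}$, and put
$$\tilde\theta_{xj}=g_{xj}\tilde m_{xj}\theta_{xj},\qquad Z=H(\tilde\theta)/H(\theta).$$
Apply Proposition 3 with $W=Z^k$, where $k$ is an integer and $-p\le k\le p-1$. Given the other rows, $\Phi=WG(x)$ is a constant times $U^k/V^{k+1}$, and $|k|+|k+1|\le2p-1$.

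Replacing one trajectory changes each clipped average, and hence each of $U$ and $V$, by a factor between $(1+2\delta)^{-1}$ and $1+2\delta$. By Proposition 2(c),
$$e^{-(4p-2)\delta}\le\frac{E[m_{xj}\Phi]}{E[\Phi]}\le e^{(4p-2)\delta}.$$
Moreover, $\sup\Phi\le3^{2p-1}\inf\Phi$. By (14) and $p\le1/(25\delta)$, replacing $m_{xj}$ by $\tilde m_{xj}$ changes this ratio by at most $\delta$. After integrating over the other rows, we have
$$e^{-4p\delta}\le\frac{\bar\theta_{xj}}{g_{xj}\theta_{xj}}\le e^{4p\delta},\qquad \frac{E[Z^{k+1}]}{E[Z^k]}=\frac{H(\bar\theta)}{H(\theta)}.\tag{15}$$

First take $g\equiv1$. Then $e^{-4p\delta}\bar\theta\in\mathcal B(\theta,r)$. Multiplying the moment ratios in (15) gives $E[Z^p]\le(H^+/H)^p$ and $E[Z^{-p}]\le(H^-/H)^{-p}$. Markov's inequality and (14) prove the claim for (13).

For (12), set $\eta(\partial)=0$. The exact solution satisfies
$$\theta_{xf}+\sum_{j\ne f}\theta_{xj}\big(\eta(j)-\eta(x)\big)=0,\qquad x\in A.\tag{16}$$
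Choose $g_{xj}=1-r$ for the positive terms in (16), and $g_{xj}=1$ for the others. By (15), replacing $\theta$ by $\bar\theta$ multiplies each positive term by at most $e^{-4p\delta}$, and each negative term by at least $e^{-4p\delta}$. Therefore $M(\bar\theta)\eta\ge b(\bar\theta)$. Since $M(\bar\theta)^{-1}\ge0$, we get $H(\bar\theta)\le\eta(w)$, and hence $E[Z^p]\le1$.

When no average is clipped, $\tilde\theta\in\mathcal B(\hat\theta,r)$, so $H^-(\hat\theta,r)\le\eta(w)Z$. Apart from clipping, the left inequality of (12) thus fails with probability at most $\alpha$. Interchanging the two values of $g_{xj}$ gives $H(\bar\theta)\ge\eta(w)$ and $E[Z^{-p}]\le1$, which handles the right inequality. ∎

The box in (12) has radius of order $p/N$. Simultaneous confidence intervals for the entries would give a box of radius of order $\sqrt{(\log D)/N}$.

### 4.5 The Size of the Spread

We now bound $\Delta$ in terms of the dynamics. Let $Y$ be the chain on $A\cup\{\partial\}$ that jumps from $x$ to $j$ with probability $\theta_{xj}/M(x,x)$, and that earns $\beta(x)=\theta_{xf}/M(x,x)$ per visit to $x$. Its expected total reward is $\eta$.

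Choose any $A_0\subset A$ that contains $w$, and let $d_0=|A_0|$. One may think of $A_0$ as containing one state from each metastable well. It enters only the analysis. Let $\tau=\inf\{k\ge1:Y_k\in A_0\cup\{\partial\}\}$. For $a>0$, define
$$\ell=\max\ \frac1a\log\frac{E_x[e^{a\tau}\Xi]}{E_x[\Xi]}.\tag{17}$$
The maximum is over $x\in A_0$ and over those of the following variables $\Xi$ that have positive mean: the indicators $I(Y_\tau=j)$ with $j\ne x$, and the reward $\sum_{k<\tau}\beta(Y_k)$.

For an indicator, the ratio in (17) is at most $E_x[e^{a\tau}]/E_x[\Xi]$. When $\tau$ has an exponential moment, rarity therefore enters only through a logarithm. If $A_0=A$, then $\ell=1$ for every $a$.

**Proposition 9.** *If $0\le\rho\le a$ and $r=1-e^{-\rho}$, then*
$$e^{-2d_0\ell\rho}\le\frac{H^-(\theta,r)}{H(\theta)}\le\frac{H^+(\theta,r)}{H(\theta)}\le e^{2d_0\ell\rho}.$$

*Proof.* Within the box, each jump probability and each $\beta(x)$ changes by a factor between $e^{-\rho}$ and $e^\rho$. Comparing paths shows that the new mean of $\Xi$ lies between $E_x[e^{-\rho\tau}\Xi]$ and $E_x[e^{\rho\tau}\Xi]$.

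The function $\psi(u)=\log(E_x[e^{u\tau}\Xi]/E_x[\Xi])$ is convex, with $\psi(0)=0$ and $\psi(a)\le a\ell$. Hence $\psi(\rho)\le\rho\ell$ and $\psi(-\rho)\ge-\rho\ell$.

The means of the variables $\Xi$ form the parameter of the same problem with $A$ replaced by $A_0$. By Proposition 1, the numerator and denominator of that problem are homogeneous of degree $d_0$ and have nonnegative coefficients. Each changes by a factor between $e^{-d_0\ell\rho}$ and $e^{d_0\ell\rho}$. ∎

Suppose that $E[\xi_{xj}^2]\le\Lambda$ for every entry, and let $t,\alpha\in(0,1)$. Combine Proposition 9 with Theorem 4, taking $s=1/5$. For an absolute constant $c$, the relative error is at most $t$ with probability at least $1-\alpha$ as soon as every sample size is at least
$$c\,\Lambda\bigg(\frac{d_0\ell}{\alpha t^2}+\frac1a+\log\frac D\alpha\bigg).\tag{18}$$
The entry-by-entry argument described in Section 1 would give the square of the condition number $d_0\ell$, and the bound with $A_0=A$ would give $d$ in its place.

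## 5 EXAMPLES

### 5.1 A Reliability Model

Consider the model in Section 5 of Calvin, Glynn, and Nakayama (2001). There are $C\ge2$ component types, each with redundancy $R\ge2$. Type $i$ fails at rate $\lambda_i$, and a total repair rate $\mu$ is shared equally among the types that need repair. The system is down when some type is exhausted. We use the embedded chain, with $f\equiv1$ and with $w$ the state in which nothing has failed. Assume that $\lambda=\sum_i\lambda_i\le\mu/2$.

Let $A$ consist of all $R^C$ operational states, and use balanced failure biasing with parameter $1/2$. Every possible transition then has sampling probability at least $1/(2C)$. Thus $\xi_{xj}\le2C$, and $D\le(2C+1)R^C$.

Take $A_0=\{w\}$. Away from $w$, the number of failed components is a simple random walk with upward probability $u=\lambda/(\lambda+\mu)\le1/3$. Define $a$ by $e^{2a}=(4u(1-u))^{-1/2}$. The first-passage generating function of the walk gives $E_w[e^{2a\tau}]\le1/(2u)$, and $a$ is at least an absolute constant times $\log(1/u)$.

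The probability that a cycle ends in system failure is at least $(u/C)^R$, as one sees from $R$ consecutive failures of the least reliable type. For the reward variable $\Xi=\tau$, we use $\tau e^{a\tau}\le e^{2a\tau}/a$. Substituting in (17) gives $\ell=O(R\log C)$.

By (18), for fixed accuracy and confidence,
$$O(CR\log C+C^2\log R)$$
trajectories per state suffice, uniformly over all these rates. The number per state is polynomial, although the linear system has exponentially many unknowns. The total work is still proportional to $|A|$, so this example concerns the accumulation of error rather than a saving over direct solution.

### 5.2 The Asymptotic Variance Is Not Enough

Let $w$ lead with equal probabilities into $n$ disjoint corridors, each containing $n$ states. From a corridor state, the chain advances with probability $1/4$ and otherwise returns to $w$. Advancing from the last state hits $S_0$. The reward is one at $w$ and zero elsewhere, so $\eta(w)=4^n$.

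Let $A=S\setminus S_0$ and fix $\kappa>0$. At each corridor state, simulate $N=\lceil n/\kappa\rceil$ steps, giving probability $1/2$ to each move. At $w$, simulate $nN$ steps without changing the measure. All likelihood ratios are bounded, and all local errors are $O(1/N)$.

Each of the $n^2$ corridor states has a share $1/n$ in the answer, and the row at $w$ makes no first-order contribution. The asymptotic variance formula therefore predicts a relative variance of $O(1/N)$, which tends to zero.

However, the estimated probability of advancing is $\hat p=J/(3-2J)$, where $J$ is the observed proportion of advances. This function has second derivative at least $4/9$ on $[0,1]$, so
$$E[4\hat p]\ge1+\frac2{9N},\qquad E[(4\hat p)^2]=1+O(1/N).$$
The ratio $\eta(w)/\hat\eta$ is a weighted average, over the corridors, of independent products of $n$ such factors. The weights are the observed frequencies at $w$, and their squares sum to at most $2/n$ in expectation. The ratio thus has variance $O(1/n)$, while its mean is at least $e^{2\kappa/9}-o(1)$.

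The estimator is therefore inconsistent for every fixed $\kappa$. Here $A_0=\{w\}$ gives $\ell\le n+1$, so (18) shows that it is consistent when $N/n\to\infty$. The linear dependence on the condition number is thus needed even for bounded likelihood ratios and vanishing asymptotic variance.
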